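# How long must offline tasks be? Tight trade-offs for hyperparameter transfer in stochastic bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm that will run for $T$ rounds on $n$ arms can be tuned on $N$ related offline tasks, each explored for $T_o$ pulls. The known general guarantee uses up to $T_o=nT$ pulls per task, and the best way to collect offline data was left open. We determine the worst-case trade-off between $N$ and $T_o$, up to absolute constants in $T_o$ and $\log N$ and a near-linear factor in the complexity of the algorithm family. Let rewards take $K$ values, let $\epsilon$ be the accuracy, and put $\Gamma=nK+\log(1/\epsilon)$. Below $T_o\asymp\min\{\sqrt{\Gamma T},T\}$, no number of tasks suffices. From there up to $T_o\asymp T$, the required number is $\exp(\Theta(\Gamma T/T_o))$. For longer tasks it is $\exp(\Theta(nT/T_o+\log(1/\epsilon)))$, even with continuous rewards. The optimal collection policies are non-adaptive and serve every algorithm family at once. We also show that tuning two-armed UCB obeys the same law up to logarithmic factors, and we obtain matching bounds for learning the Bayes-optimal algorithm from short tasks.

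## 1 Introduction

The performance of a bandit algorithm depends heavily on its hyperparameters, and data from earlier tasks is a natural guide for setting them. Such data has two costs: the number of tasks $N$ (the *inter-task* complexity) and the number of pulls $T_o$ in each (the *intra-task* complexity). The second is often the tighter constraint. A recommender system may see millions of users, but can experiment on each only briefly.

Sharma and Suggala [SS25] formalized this problem for tasks drawn from an arbitrary unknown distribution. Their guarantee uses $\min\{n,Q_{\mathcal D}\}\,T$ pulls per task, where $Q_{\mathcal D}$ is the expected number of pieces of the loss as a function of the hyperparameter. Each offline task is thus at least as long as the deployment. Their experiments, in contrast, tune on 20 rounds and deploy for a million. They leave open how to collect data so as to minimize $T_o$, and how to go beyond UCB-type algorithms.

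We address both problems through one question: *to what extent can more tasks make up for shorter tasks?* With $\Gamma=nK+\log(1/\epsilon)$, the answer is as follows.

| Pulls per offline task | $\log N$ necessary and sufficient |
|---|---|
| $T_o\ge 2T$ | $\Theta\big(nT/T_o+\log(1/\epsilon)\big)$ |
| $80\sqrt{\Gamma T}\le T_o\le cT$ | $\Theta(\Gamma T/T_o)$ |
| $T_o\le c\min\{\sqrt{\Gamma T},T\}$ | $\infty$ |

Here $3\le n\le T$, $T$ is large, $\epsilon$ is small, and all constants are absolute. The upper bounds hold for every family, with an additive $O(\log d)$, where $d$ is a VC-type dimension of the family. The lower bounds hold for families with $d\le n$.

Our contributions are the following.

- We prove the lower bounds against fully adaptive data collection. For $K\ge3$ and $\epsilon\le 1/T$, they hold even if the learner may output an algorithm outside the family (Section 4).
- We give two collection policies that attain these bounds. The second turns each short task into a full-length synthetic task with a signed weight. With Bernoulli rewards, about $\sqrt{nT}$ pulls per task then suffice to evaluate *every* horizon-$T$ algorithm (Sections 5 and 6).
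- We show that the obstruction is already present for the exploration parameter of two-armed UCB, where it rules out even constant-factor approximation of the best regret (Section 7).
- We determine, up to constants in the exponent, how many short tasks are needed to learn the Bayes-optimal algorithm for an arbitrary unknown prior (Section 8).

## 2 Related Work

**Tuning and meta-learning bandits.** Offline tuning on sampled tasks is studied in [HKM+19, KMH+20, SS25]. We use the framework of [SS25], including their method of fixing rewards in advance and counting behaviors. Learning a prior or a Bayes-optimal policy is studied in [STK+21, RTA22], and in [KECM22] for finite mixtures of bandits. To our knowledge, no earlier work determines the cost of training at a shorter horizon than the one deployed.

**Offline evaluation.** Reusing logged outcomes across policies goes back to trajectory trees [KMN99] and replay [LCLW11]. Our first policy is a form of replay, with an allocation that makes the success probability the same for all trajectories.

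**Populations of parameters.** The distribution of the biases of $N$ coins, each flipped $m$ times, can be learned to Wasserstein error of order $\max\{1/m,1/\sqrt{m\log N}\}$ over a wide range of parameters [TKV17, VKVK19]. Smooth mixing densities are treated in [LK26]. Similarly, the number of unseen species can be extrapolated by a logarithmic factor [OSW16]. These results suggest the one-arm case of our trade-off. The cost $e^{O(\omega^2/m)}$ of estimating frequency $\omega$ from $m$ samples appears in [VKVK19], and Lemma 6.5 is a Poisson version without polynomial prefactors. Our problem also involves many dependent arms, adaptive algorithms, and the choice of which arms to observe.

**Bounded indistinguishability.** Symmetric distributions on bits that agree on $m$ coordinates nearly agree on about $m^2$ coordinates, up to logarithms [BMTW19]. This is the one-coin, infinite-data analogue of our square-root threshold. Our lower bounds use the standard construction of secret sharing from linear codes [Mas93], and an eigenvalue calculation for the beta-binomial chain [DKS08].

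## 3 Preliminaries

A *task* $P$ consists of $n\ge2$ reward distributions on $\{0,\frac1{K-1},\dots,1\}$. We write $K=\infty$ for arbitrary distributions on $[0,1]$. An *algorithm* $A$, possibly randomized, pulls one arm in each of $T$ rounds and sees an independent reward from it. Its *trajectory* $\tau$ is the sequence of arms and rewards.

The loss $\ell(\tau)$ is one minus the average reward. We write $l_P(A)$ for its expectation on $P$, and $l_{\mathcal D}(A)=\mathbb E_{P\sim\mathcal D}\,l_P(A)$. Differences in loss equal differences in average regret, so accuracy $\epsilon=1/T$ means one unit of cumulative regret. Our upper bounds hold for any loss $\ell(\tau)\in[0,1]$.

A *tuner* interacts with $N$ tasks drawn independently from an unknown $\mathcal D$, making at most $T_o$ pulls in each. It may be adaptive and may interleave the tasks. It *$\epsilon$-tunes* a family $\mathcal A$ if, for every $\mathcal D$, with probability at least $2/3$ it outputs $\hat A\in\mathcal A$ with
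$$l_{\mathcal D}(\hat A)\le\inf_{A\in\mathcal A}l_{\mathcal D}(A)+\epsilon .$$
An *improper* tuner must meet the same bound but may output any algorithm.

Throughout, $0<\epsilon<1$, $\Gamma=nK+\log(1/\epsilon)$, and $c,C$ are positive absolute constants whose values may change.

## 4 Impossibility of Tuning from Short Tasks

We begin with the lower bounds.

**Theorem 4.1.** *Let $3\le n\le T$, $T\ge C$, $2\le K\le\infty$ and $\epsilon\le c$. In each case below, there is a family of at most $2^n$ algorithms for which $\epsilon$-tuning*

*(a) is impossible for every $N$, if $T_o\le c\min\{\sqrt{\Gamma T},T\}$;*

*(b) requires $\log N\ge c\,\Gamma T/T_o$, if $T_o\le cT$;*

*(c) requires $\log N\ge c\,(nT/T_o+\log(1/\epsilon))$, if $T_o\ge T$.*

*If $K\ge3$ and also $\epsilon\le1/T$, the same bounds hold for improper tuners.*

*Proof Sketch.* Each task hides a bit in the fine structure of $s\approx nK$ reward probabilities, using an error-correcting code. An algorithm with $T/2$ pulls can decode the bit. The bit identifies the better of two further arms, but only up to a sign that must be learned offline. An offline task carries information about that sign only if it resolves a constant fraction of the $s$ probabilities. Each short measurement attenuates the signal by $e^{-\Omega(T/T_o)}$, and these factors multiply. For $K\ge3$, all the arms carrying the code can have mean $1/2$, which makes reading it cheap and gives the improper bound. The full proof is in Appendix B. $\square$

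## 5 Formal framework for transfer learning

### 5.1 Trajectory dimension

A *table* $z$ is an $n\times T$ array of rewards together with a random seed. Running $A$ on $z$ returns entry $(a,t)$ at the $t$-th pull of arm $a$, and determines a trajectory $\tau_A(z)$.

**Definition 1.** A family $\mathcal A$ has *trajectory dimension* at most $d\ge1$ if, for all $N$ and all tables $z_1,\dots,z_N$, the tuple $(\tau_A(z_1),\dots,\tau_A(z_N))$ takes at most $(2N)^d$ values as $A$ ranges over $\mathcal A$.

A finite family has $d\le\max\{1,\log_2|\mathcal A|\}$. Suppose that, on every table, the range of a real hyperparameter splits into at most $Q\ge2$ intervals of constant trajectory. Then $d\le\log_2Q$. The interval counts in [SS25] therefore give $d=O(n\log T)$ for UCB, and $d=O(T\log n)$ for LinUCB with fixed arm features.

### 5.2 Surrogate losses

Each of our collection policies turns one offline task into an estimate of the loss of every algorithm.

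**Definition 2.** A *$B$-surrogate* is a random function $A\mapsto X(A)\in[-B,B]$, computable from one offline task $P$, with two properties.

1. $X(A)=\chi(\tau_A(z),\zeta)$ for a fixed function $\chi$, a random table $z$ and an auxiliary random variable $\zeta$.
2. $|\mathbb E X(A)-l_P(A)|\le\epsilon/4$ for all $P$ and $A$.

**Lemma 5.1.** *Let $\mathcal A$ have trajectory dimension at most $d$, and let $B\ge1$. Minimizing the sum of the $B$-surrogates of*
$$N=O\Big(\frac{B^2}{\epsilon^2}\Big(d\log\frac{2Bd}{\epsilon}+\log\frac1\delta\Big)\Big)$$
*independent tasks gives an $\epsilon$-optimal member of $\mathcal A$ with probability at least $1-\delta$.*

The proof is standard and appears in Appendix A.

## 6 Sample complexity of bandit hyperparameter tuning

### 6.1 Tasks longer than the horizon

> **Algorithm 1: UniformSplit**
> 1. Draw $(M_1,\dots,M_n)$ uniformly among nonnegative integer vectors with sum $T_o$. Pull each arm $a$ exactly $M_a$ times, and draw a seed.
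> 2. Replay $A$ on the recorded rewards. If it asks for a reward that was not recorded, set $X(A)=0$.
> 3. Otherwise set $X(A)=\ell(\tau)/q$, where $\tau$ is the replayed trajectory and $q=\prod_{r=1}^{n-1}\frac{T_o-T+r}{T_o+r}$.

**Theorem 6.1.** *Let $K\le\infty$ and $T_o\ge2T$. Algorithm 1 gives an unbiased $e^{2nT/T_o}$-surrogate. Hence every family of trajectory dimension $d$ can be $\epsilon$-tuned with $\log N=O(nT/T_o+\log(2d/\epsilon))$.*

*Proof.* Draw the full table $z$ from $P$ in advance, independently of $M$. Let $t_a$ be the number of pulls of arm $a$ in $\tau_A(z)$. The replay succeeds exactly when $M_a\ge t_a$ for all $a$. Since $\sum_at_a=T$, this has conditional probability
$$\binom{T_o-T+n-1}{n-1}\Big/\binom{T_o+n-1}{n-1}=q,$$
whatever the trajectory. So $\mathbb EX(A)=l_P(A)$. Finally, $q\ge(1-T/T_o)^{n-1}\ge e^{-2nT/T_o}$. $\square$

Together with Theorem 4.1(c), this shows that the optimal worst-case task length is $\Theta(nT/\log N)$ whenever $d\ge n$ and $C\log(d/\epsilon)\le\log N\le cn$. In this range, polynomially many tasks improve on $nT$ by exactly a logarithmic factor.

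### 6.2 Tasks shorter than the horizon

When $T_o<T$, no replay can finish. Tuning nevertheless remains possible.

**Theorem 6.2.** *Let $K<\infty$ and $80\sqrt{\Gamma T}\le T_o\le2T$. Algorithm 2 below gives an $e^{500\Gamma T/T_o}$-surrogate. Hence every family of trajectory dimension $d$ can be $\epsilon$-tuned with $\log N=O(\Gamma T/T_o+\log d)$.*

We view the loss as a function of the square roots of the reward probabilities. Because an algorithm shares its $T$ pulls among the arms, this function has little mass at frequencies whose *sum* over arms exceeds order $\sqrt{\Gamma T}$. We sample one block of frequencies and pull each arm in proportion to its frequency in that block.

For $x\in\mathbb R^{n\times K}$ with rows $x_a$, write
$$\|x\|=\sum_a\|x_a\|_2,\qquad \|x\|_*=\max_a\|x_a\|_2 .$$

**Synthetic tasks.** Fix $u\in\mathbb R^{n\times K}$. A *batch* for arm $a$ contains $\mathrm{Poi}(u_{ak}^2)$ copies of the $k$-th reward value, independently over $k$, in uniformly random order. Draw $4T$ independent batches per arm, and a seed. Run $A$, serving each arm's rewards from its batches in order and opening a new batch only when needed. Let $Y_A(u)$ be the loss if $A$ finishes after opening at most $4T$ batches in total, and $0$ otherwise. Put $f_A(u)=\mathbb EY_A(u)$.

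**Lemma 6.3.** *The function $f_A$ is even in each coordinate and extends to an entire function with*
$$|f_A(x+\mathrm iy)|\le e^{8T\|y\|_*^2}.$$
*If $P$ has reward probabilities $p=(p_{ak})$, then $|f_A(\sqrt p)-l_P(A)|\le e^{-T}$.*

**Frequency blocks.** Let $w=2\sqrt{KT/\Gamma}$, and let $F_w(u)=\frac1{2\pi w}\big(\int_{-w/2}^{w/2}e^{\mathrm iu\xi}d\xi\big)^2$ be the Fejér kernel. For an integer $j$ and scalars $x,u$, define
$$\kappa_j(u)=e^{\mathrm ijwu}F_w(u),\qquad G_j(x,u)=\tfrac12\big(\kappa_j(x-u)+\kappa_j(-x-u)\big).$$
Let $\mathcal J=\{j\in\mathbb Z^{n\times K}:\sqrt K\|j\|\le14\Gamma\}$.

**Lemma 6.4.** *We have $|\mathcal J|\le e^{15\Gamma}$. For every algorithm $A$ and every $x\in\mathbb R^{n\times K}$,*
$$\Big|f_A(x)-\sum_{j\in\mathcal J}\int f_A(u)\prod_{a,k}G_{j_{ak}}(x_{ak},u_{ak})\,du\Big|\le e^{-3\Gamma}.$$

**Estimating a block.** Since $G_j(\cdot,u)$ is even and entire, for $m>0$ we can define $H_{j,m}$ by the power series
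$$e^{m\lambda}G_j(\sqrt\lambda,u)=\sum_{\nu\ge0}H_{j,m}(\nu,u)\frac{(m\lambda)^\nu}{\nu!}.$$

**Lemma 6.5.** *If $\nu\sim\mathrm{Poi}(mx^2)$, then $\mathbb EH_{j,m}(\nu,u)=G_j(x,u)$. With $\omega=w(|j|+1)$, every integer $\nu\ge0$ satisfies*
$$\int|H_{j,m}(\nu,u)|\,du\le e^{1+\omega^2/(4m)}.$$

The three lemmas are proved in Appendix C.

> **Algorithm 2: SignedTask**
> 1. Draw $j$ uniformly from $\mathcal J$. Set $\omega_{ak}=w(|j_{ak}|+1)$ and $m_a=\frac{T_o}{2}\|\omega_a\|_2/\|\omega\|$.
> 2. Draw independent $M_a\sim\mathrm{Poi}(m_a)$. If $\sum_aM_a>T_o$, return $X\equiv0$.
> 3. Pull each arm $a$ exactly $M_a$ times. Let $\nu_{ak}$ count the occurrences of the $k$-th reward value.
> 4. Let $h(u)=|\mathcal J|\,\mathrm{Re}\prod_{a,k}H_{j_{ak},m_a}(\nu_{ak},u_{ak})$. If $\|h\|_1=0$, return $X\equiv0$.
> 5. Draw $u$ with density $|h|/\|h\|_1$, and draw the synthetic task for $u$. Return $X(A)=\|h\|_1\,\mathrm{sign}(h(u))\,Y_A(u)$.

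*Proof of Theorem 6.2.* Concatenate each arm's batches, truncating or padding to length $T$, to form a table. The number of batches opened depends only on the trajectory and the batch sizes. So $X$ has the form required by Definition 2.

For $j\in\mathcal J$ we have $\|\omega\|\le w(\|j\|+n\sqrt K)\le30\sqrt{\Gamma T}$. The choice of $m_a$ then gives
$$\sum_{a,k}\frac{\omega_{ak}^2}{4m_a}=\frac{\|\omega\|^2}{2T_o}\le\frac{450\,\Gamma T}{T_o}.$$
By Lemmas 6.4 and 6.5, for all values of the counts,
$$\|h\|_1\le e^{16\Gamma+450\Gamma T/T_o}\le B:=e^{500\Gamma T/T_o}.$$

To bound the bias, first omit the budget check in step 2. Given $j$, the counts $\nu_{ak}$ are then independent $\mathrm{Poi}(m_ap_{ak})$ variables. By Lemma 6.5 and Fubini's theorem,
$$\mathbb EX(A)=\mathbb E\int f_Ah=\mathrm{Re}\sum_{j\in\mathcal J}\int f_A(u)\prod_{a,k}G_{j_{ak}}(\sqrt{p_{ak}},u_{ak})\,du .$$
By Lemmas 6.3 and 6.4, this is within $e^{-3\Gamma}+e^{-T}$ of $l_P(A)$.

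The budget check changes the expectation by at most
$$B\Pr[\mathrm{Poi}(T_o/2)>T_o]\le Be^{-T_o/6}\le e^{-T_o/12},$$
where we used $T_o^2\ge6400\,\Gamma T$. The hypotheses imply $T,T_o\ge1600\,\Gamma$, so the total bias is at most $3e^{-3\Gamma}\le\epsilon/4$. Lemma 5.1 completes the proof. $\square$

## 7 Tuning the exploration parameter

The hard families in Theorem 4.1 are built for the purpose. We now show that the same obstruction arises for UCB with two Bernoulli arms.

The algorithm $\mathrm{UCB}(\alpha)$, for $\alpha\ge0$, first pulls each arm once. In round $t$ it then pulls an arm maximizing $\hat\mu_a+\sqrt{\alpha\log t/t_a}$, where $\hat\mu_a$ and $t_a$ are the arm's empirical mean and pull count. Ties are broken by any fixed rule. Let $\mathrm{Reg}_{\mathcal D}(\alpha)$ be its expected cumulative pseudo-regret under $\mathcal D$.

**Theorem 7.1.** *Let $n=K=2$ and $T\ge C$. Suppose that*
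$$\Lambda:=\frac{T}{T_o\min\{T_o,\,4\log(NT)\}}\ \ge\ \log^4T .$$
*For every tuner there is a distribution $\mathcal D$ under which, with probability at least $0.48$, its output $\hat\alpha$ satisfies*
$$\mathrm{Reg}_{\mathcal D}(\hat\alpha)\ge c\log\Lambda\cdot\min\{\mathrm{Reg}_{\mathcal D}(0),\mathrm{Reg}_{\mathcal D}(2)\}.$$
*The minimum on the right is at least $1/2$.*

The proof is in Appendix D. Conversely, apply Theorem 6.2 with $\epsilon=1/T$. It tunes $\alpha$ to within one unit of cumulative regret when $C\sqrt{T\log T}\le T_o\le2T$ and $\log N\ge C(T/T_o)\log T$. Up to powers of $\log T$, the threshold for tuning UCB is therefore
$$T_o\cdot\min\{T_o,\log N\}\approx T .$$

**Example 1.** With $T_o=T^{2/3}$, tuning two-armed UCB takes $\exp(\tilde\Theta(T^{1/3}))$ tasks. With $T_o=T^{0.49}$, every tuner loses a factor $\Omega(\log T)$ on some distribution, however many tasks it sees. So when tuning on very short tasks works in practice, it relies on special structure in the task distribution.

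## 8 Learning the Bayes-optimal algorithm

The strongest benchmark is the family of all algorithms, whose best member is Bayes-optimal for $\mathcal D$.

**Theorem 8.1.** *Let $3\le n\le T$, $3\le K<\infty$, $T\ge C$ and $\Gamma=nK+\log T$. Consider learning an algorithm whose cumulative regret is within $1$ of Bayes-optimal, for an arbitrary unknown $\mathcal D$. This is impossible if $T_o\le c\min\{\sqrt{\Gamma T},T\}$. If $80\sqrt{\Gamma T}\le T_o\le T/\log T$, the number of tasks necessary and sufficient is*
$$N=\exp\Big(\Theta\Big(\frac{(nK+\log T)\,T}{T_o}\Big)\Big).$$

*Proof.* Such a learner is an improper tuner for every family, with $\epsilon=1/T$. So Theorem 4.1 gives both lower bounds.

The posterior over tasks depends on the history only through the $nK$ counts of (arm, reward) pairs. By backward induction, some Bayes-optimal algorithm is a deterministic function of these counts. Such algorithms form a finite family with $d\le(T+1)^{nK}\log_2n$. Hence $\log d=O(nK\log T)=O(\Gamma T/T_o)$, and Theorem 6.2 applies. $\square$

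## 9 Conclusion, Limitations and Future Work

More tasks can substitute for longer tasks, at an exponential rate of exchange, until the task length reaches order $\min\{\sqrt{\Gamma T},T\}$. In the worst case, adaptive collection improves neither the exponent nor this limit by more than a constant factor.

Our results are statistical: we do not claim that sampling from $|h|$ or minimizing the surrogate is computationally efficient. The trajectory dimension is a worst-case quantity, unlike $Q_{\mathcal D}$, and we do not treat contexts that change between rounds. For large $K$, the exponent drops from order $nK$ to order $n$ within the window $cT<T_o<2T$, and we have not located the drop more precisely. Finally, the lower bound in Theorem 8.1 needs $K\ge3$. For Bernoulli rewards, the dependence on $n$ in that theorem remains open.

## A Learning theory background

*Proof of Lemma 5.1.* Given the data, the vector $(X_1(A),\dots,X_N(A))$ takes at most $(2N)^d$ values, each of Euclidean norm at most $B\sqrt N$. Apply symmetrization, Massart's finite class lemma and McDiarmid's inequality [Mas00, BM02]. With probability at least $1-\delta$,
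$$\sup_{A\in\mathcal A}\Big|\frac1N\sum_iX_i(A)-\mathbb EX_1(A)\Big|\le2B\sqrt{\frac{2d\log(2N)+2\log2}{N}}+B\sqrt{\frac{2\log(1/\delta)}N}.$$
For the stated $N$, this is at most $\epsilon/4$. Adding the bias, every empirical mean is within $\epsilon/2$ of $l_{\mathcal D}(A)$. So the minimizer is $\epsilon$-optimal. $\square$

## B Proof of Theorem 4.1

Put $n'=n-2$, $T_1=\lfloor T/2\rfloor$ and $L=\log(1/\epsilon)$. For $K=\infty$, use the construction for $K=T$.

### B.1 One coin

A *coin* with angle $\theta\in[0,\pi]$ has heads probability $p=\sin^2(\theta/2)$. Give $\theta$ the uniform prior, so that $p\sim\mathrm{Beta}(\frac12,\frac12)$. For an integer $w\ge1$, let $\gamma_w$ and $\beta_w$ be the posterior means of $\cos w\theta$ and $\mathrm{sign}\cos w\theta$ after $m$ flips.

**Lemma B.1.** *(i) If $m<w$, then $\gamma_w=\beta_w=0$.*

*(ii) For every outcome of the flips, $|\gamma_w|\le e^{-w^2/(5m)}$ and $|\beta_w|\le2e^{-w^2/(5m)}$.*

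*(iii) If $m\ge4w$, then $\mathbb E|\gamma_w|\ge\frac12e^{-2w^2/m}$.*

*Proof.* After $j$ heads and $l$ tails, the likelihood $\mathcal L(\theta)=p^j(1-p)^l$ is an even trigonometric polynomial of degree $m$. Also,
$$\mathrm{sign}\cos w\theta=\frac4\pi\sum_{r\text{ odd}}\pm\frac{\cos rw\theta}{r}.\tag{1}$$
These two facts give (i).

For (ii), assume $w\le m$. With $h=\sinh^2(y/2)$ we have $|\mathcal L(\theta+\mathrm iy)|=(p+h)^j(1-p+h)^l$. Write $(x)_a$ for the falling factorial. The beta integral gives, for $a\le j$ and $b\le l$,
$$\frac{\mathbb E\,p^{j-a}(1-p)^{l-b}}{\mathbb E\,p^j(1-p)^l}=\frac{(m)_{a+b}}{(j-\frac12)_a(l-\frac12)_b}\le\frac{(2m)^{a+b}}{(j)_a(l)_b}.$$
Shift the contour in $\int_{-\pi}^\pi e^{\mathrm iw\theta}\mathcal L(\theta)d\theta$ by $\mathrm iy$ and expand both binomials. This yields
$$|\gamma_w|\le e^{-wy}\sum_{a,b\ge0}\frac{(2mh)^{a+b}}{a!\,b!}=e^{-wy+4mh}.$$
Take $y=w/(2m)\le\frac12$. Then $4h\le1.03y^2$, and the exponent is at most $-w^2/(5m)$. The bound on $\beta_w$ is trivial if $e^{-w^2/(5m)}\ge\frac12$. Otherwise it follows by summing the bounds on $\gamma_{rw}$ in (1).

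For (iii), consider the operator $Ug(p)=\mathbb E\big[\mathbb E[g\mid\text{flips}]\mid p\big]$. It is self-adjoint under the prior. It maps $p^w$ to $\lambda_wp^w$ plus lower-order terms, where
$$\lambda_w=\prod_{r=1}^w\frac{m-r+1}{m+r}.$$
Hence $\cos w\theta$, the orthogonal polynomial of degree $w$ in $p$, is an eigenfunction with eigenvalue $\lambda_w$. So $\mathbb E|\gamma_w|\ge\mathbb E\gamma_w^2=\lambda_w/2$. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, we have $\lambda_w\ge e^{-2w^2/m}$. $\square$

### B.2 From a hidden bit to a tuning problem

Arms $1,\dots,n'$ are *code arms*. Each holds $g$ coins, where
$$1\le g\le g_K:=\max\{1,\lfloor\lceil K/2\rceil/2\rfloor\},\qquad g_K\ge K/6 .$$
A pull flips one of the arm's coins, chosen uniformly. For $K=2$, the reward is the outcome. For $K\ge3$, assign the $2g$ pairs (coin, outcome) to distinct sets $\{r,1-r\}$ of reward values, and return a uniform element of the assigned set. In this case every code arm has mean exactly $\frac12$.

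Arms $n$ and $n-1$ have rewards in $\{0,1\}$, with means $\frac12+v\Delta$ and $\frac12-v\Delta$, where $v=\pm1$.

Let $\varphi_+,\varphi_-$ be densities relative to the uniform law on $[0,\pi]^s$, whose average has uniform one-dimensional marginals. For a sign $\sigma$ and an ordered set $S$ of $s$ coins, define the task distribution $\mathcal D_{\sigma,S}$ as follows. Draw a uniform sign $b$, draw the angles in $S$ from $\varphi_b$, draw all other angles independently and uniformly, and set $v=\sigma b$. Under the reference distribution $\mathcal D_0$, all angles and $v$ are independent and uniform.

A *reader* for $S$ makes $T_1$ non-adaptive pulls of code arms and outputs a sign $\hat b$. Its *correlation* is $\mathbb E[b\hat b]$. The algorithm $A_{\sigma,S}$ runs the reader. In all remaining rounds it pulls arm $n$ if $\sigma\hat b=1$, and arm $n-1$ otherwise.

For a record $y$ of coin flips from one task, put $R_b(S,y)=\mathbb E_{\mathcal D_0}[\varphi_b(\theta_S)\mid y]$.

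**Lemma B.2.** *Let $S$ be random, and suppose each possible $S$ has a reader with correlation at least $\rho\ge\epsilon^{1/8}/2$. Suppose that every record $y$ of at most $T_o$ flips satisfies*
$$\mathbb E_S\min\{1,\max_b|R_b(S,y)-1|\}\le\xi .$$
*Then $\epsilon$-tuning the family $\{A_{\sigma,S}\}$ requires $N\xi\ge1/6$. This also holds for improper tuners if $K\ge3$ and $\epsilon\le1/T$.*

*Proof.* We first show that no permitted output meets the tuning guarantee for both $\mathcal D_{+,S}$ and $\mathcal D_{-,S}$. Since angles are marginally uniform, each pull of a reader has expected reward $\frac12$. So $A_{\sigma,S}$ has expected average reward at least $\frac12+\Delta\rho/2$ under $\mathcal D_{\sigma,S}$.

For proper tuners, take $\Delta=\frac12$. Any fixed member of the family has reward $\frac12$ on average over $\sigma$. Its excess loss is thus at least $\rho/4>\epsilon$ for one sign.

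For improper tuners, take $\Delta=\rho/(16\sqrt T)$. Fix an algorithm, the angles and $b$. Changing $\sigma$ only swaps the last two arms. The two trajectory laws have KL divergence at most $32T\Delta^2$, and hence total variation distance at most $4\Delta\sqrt T=\rho/4$. The expected average reward is
$$\tfrac12+\sigma b\Delta\,\mathbb E_\sigma[(t_n-t_{n-1})/T],$$
where $t_a$ counts the pulls of arm $a$. Its average over $\sigma$ is at most $\frac12+\Delta\rho/4$. For one sign, the excess loss is therefore at least $\Delta\rho/4\ge\epsilon^{3/4}/256>\epsilon$.

Now reveal each task's $v$ to the tuner. Let $\mathbb P_{\sigma,S}$ and $\mathbb P_0$ be the laws of its whole transcript. By the above, success forces $\mathrm{TV}(\mathbb P_{+,S},\mathbb P_{-,S})\ge1/3$ for each $S$. The tuner's choices cancel in the likelihood ratio, so
$$\frac{d\mathbb P_{\sigma,S}}{d\mathbb P_0}=\prod_{i=1}^NR_{\sigma v_i}(S,y_i).$$
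For nonnegative numbers $R_i$ we have $(1-\prod_iR_i)_+\le\sum_i\min\{1,|R_i-1|\}$. Since $\mathbb P_0$ does not depend on $S$, this gives $\mathbb E_S\mathrm{TV}(\mathbb P_{\sigma,S},\mathbb P_0)\le N\xi$. The triangle inequality finishes the proof. $\square$

### B.3 Hiding the bit in a code

Let $C_1$ be a large constant, let $10\le s\le T/C_1$, and put $w=\lfloor\sqrt{T/(C_1s)}\rfloor$. Then $sw^2\ge T/(4C_1)$.

**The code.** Take a maximal subspace $V\subseteq\mathbb F_2^s$ whose nonzero vectors all have weight greater than $s/10$. A Hamming ball of radius $s/10$ has at most $2^{0.47s}$ points. By maximality, these balls around $V$ cover $\mathbb F_2^s$, so $|V|\ge2^{0.53s}$. Thus $\mathcal C_+:=V^\perp$ has at most $2^{0.47s}$ points, and the balls around it do not cover $\mathbb F_2^s$. Some coset $\mathcal C_-$ of $\mathcal C_+$ therefore lies at distance greater than $s/10$ from it.

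Put $x_l=\mathrm{sign}\cos w\theta_l$, and identify signs with bits. Let $\varphi_b$ be the density of uniform angles conditioned on $x\in\mathcal C_b$. Expanding in characters,
$$\varphi_b=1+\sum_{u\in V\setminus\{0\}}\pm\prod_{l:u_l=1}x_l .\tag{2}$$
Every $u$ in this sum has weight at least two, so each angle is marginally uniform.

**The reader.** In both uses below, the reader pulls a uniformly random arm among those containing $S$. Each coin of $S$ is then flipped with probability at least $1/(2s)$ per round. By Chebyshev's inequality, a given coin receives $t\ge C_1w^2/12$ flips, except with probability $O(1/C_1)$.

Estimate its angle by $\hat\theta=2\arcsin\sqrt{\hat p}$, where $\hat p$ is the fraction of heads. Then
$$\frac{(\hat\theta-\theta)^2}{\pi^2}\le(\sqrt{\hat p}-\sqrt p)^2+(\sqrt{1-\hat p}-\sqrt{1-p})^2\le\frac{(\hat p-p)^2}{p(1-p)},$$
and the last expression has mean $1/t$. So $|\hat\theta-\theta|<1/(1000w)$, except with probability $O(1/C_1)$. The angle lies within $1/(1000w)$ of a zero of $\cos w\theta$ with probability less than $1/1000$.

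For large $C_1$, each $x_l$ is thus misread with probability at most $1/200$. By Markov's inequality, at most $s/20$ bits are misread with probability at least $0.9$. In that case the nearer coset is $\mathcal C_b$. Reporting the nearer coset gives correlation $\rho\ge0.8$.

**The leakage.** Call a coin *heavy* if $y$ contains more than $m_*$ flips of it. Suppose at most $s/20$ coins of $S$ are heavy. Then each $u$ in (2) involves more than $s/20$ coins that are not heavy. Under $\mathcal D_0$, the angles are independent given $y$. Lemma B.1 therefore gives
$$|R_b(S,y)-1|\le4^s\exp\Big(-\frac{sw^2}{100\,m_*}\Big),\qquad\text{and}\qquad R_b(S,y)=1\ \text{ if }m_*<w.\tag{3}$$

### B.4 Four constructions

**I. Many coins.** Let $s=\min\{n'g_K,\lfloor T/C_1\rfloor\}\ge c\min\{nK,T\}$, and suppose $s\ge10$. Take $g=\min\{g_K,s\}$, and fix $S$ within the first $\lceil s/g\rceil$ arms. With $m_*=20T_o/s$, at most $s/20$ coins are heavy. By (3), Lemma B.2 applies with

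- $\xi=0$ if $T_o\le c\sqrt{T\min\{nK,T\}}$;
- $\xi=4^se^{-sT/(8000C_1T_o)}\le e^{-csT/T_o}$ if $T_o\le cT$.

**II. Hidden arms.** Let $T_o\ge T$, $g=1$ and $s=\lfloor c_1nT/T_o\rfloor$, and suppose $s\ge10$. For small $c_1$ we have $s\le\min\{n',T/C_1\}$. Form $s$ disjoint blocks of $\lfloor n'/s\rfloor$ code arms. Let $S$ contain one independent uniform arm from each block. The family has at most $2(n'/s)^s\le2^n$ members.

Take $m_*=w^2/300$. Any record has at most $1200C_1sT_o/T$ heavy coins, and each lies in $S$ with probability at most $6s/n$. The number of heavy coins in $S$ is therefore a sum of independent indicators with total mean at most $7200C_1c_1s$. For small $c_1$, the Chernoff bound shows that it exceeds $s/20$ with probability at most $e^{-s}$. Otherwise, (3) gives $|R_b-1|\le e^{-s}$. So Lemma B.2 applies with $\xi=2e^{-s}$.

**III. One coin at high accuracy.** Take $s=g=1$ and
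$$\varphi_b=1+b\cos w\theta,\qquad w=\Big\lfloor\tfrac14\sqrt{T_1\min\{L,T_1\}}\Big\rfloor .$$
The reader flips the coin $T_1$ times and outputs the sign of $\gamma_w$. By Lemma B.1(iii), its correlation is $\mathbb E|\gamma_w|\ge\epsilon^{1/8}/2$. Here $R_b=1+b\gamma_w$, so Lemma B.2 applies with $\xi=e^{-w^2/(5T_o)}$, and with $\xi=0$ if $T_o<w$.

**IV. Rare tasks.** All arms are Bernoulli$(\frac12)$, except that with probability $\eta=\epsilon^{1/4}$ the last two have means $\frac12\pm\sigma\Delta$. The family consists of the two algorithms that always pull one of these two arms. Take $\Delta=\frac12$ for proper tuners and $\Delta=1/(16\sqrt T)$ for improper ones. As in Lemma B.2, every permitted output has excess loss at least $3\eta\Delta/4>\epsilon$ for one sign $\sigma$. The two transcript laws are within total variation $N\eta$. Hence $N\ge\epsilon^{-1/4}/3$.

**Conclusion.** Part (a) follows from the stronger of I and III. If $s<10$ in I, then $nK\le180\le L$ for small $\epsilon$, and III alone suffices. Part (b) follows in the same way when $\Gamma\le T$, and from (a) when $\Gamma>T$. Part (c) follows from the stronger of II and IV. If $s<10$ in II, then $nT/T_o=O(1)$, and IV alone suffices. Additive constants in $\log N$ are absorbed because $\epsilon\le c$. $\square$

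## C Proofs of the lemmas for Theorem 6.2

*Proof of Lemma 6.3.* Evenness is immediate. For a fixed seed, the simulation is a decision tree of depth at most $4T$. Each node selects an arm $a$, and its outgoing edges are the possible ordered batches. The edges with counts $(\nu_k)$ share equally the weight
$$\prod_ke^{-u_{ak}^2}\,u_{ak}^{2\nu_k}/\nu_k!\,.$$
For complex $u$, the moduli of the weights at a node sum to
$$\prod_ke^{|u_{ak}|^2-\mathrm{Re}(u_{ak}^2)}=e^{2\|\mathrm{Im}\,u_a\|_2^2}.$$
Leaf values lie in $[0,1]$, so induction on the depth gives the growth bound. On $\{\max|u_{ak}|\le R\}$, the weights at each node are dominated by constants with sum at most $e^{2KR^2}$. The series therefore converges locally uniformly, and $f_A$ is entire.

At $u=\sqrt p$, a batch consists of $\mathrm{Poi}(1)$ independent rewards from its arm. Without the cap on batches, the simulation would be an exact run on $P$. The cap matters only if fewer than $T$ of the first $4T$ opened batches are nonempty. This has probability at most
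$$\Pr[\mathrm{Bin}(4T,1-e^{-1})<T]\le e^T(0.601)^{4T}\le e^{-T}.\qquad\square$$

*Proof of Lemma 6.4.* For an integer $j$ and real $y$, Plancherel's theorem gives
$$\int|\kappa_j(u+\mathrm iy)|\,du=e^{-jwy}\,\frac{\sinh wy}{wy}\le e^{-jwy+w|y|}.\tag{4}$$
For $j\in\mathbb Z^{n\times K}$, let $f_j(x)=\int f_A(x-u)\prod_{a,k}\kappa_{j_{ak}}(u_{ak})\,du$. On horizontal strips, $f_A$ is bounded and the kernels decay quadratically, so we may shift $u$ to $u+\mathrm iy$. By Lemma 6.3 and (4),
$$|f_j(x)|\le\exp\Big(8T\|y\|_*^2-w\langle j,y\rangle+w\sum_{a,k}|y_{ak}|\Big).$$
Choose $y_a=\sqrt{\Gamma/T}\,j_a/\|j_a\|_2$, with $y_a=0$ if $j_a=0$. Since $w\sqrt{\Gamma/T}=2\sqrt K$ and $nK\le\Gamma$, we obtain
$$|f_j(x)|\le\exp\big(10\Gamma-2\sqrt K\|j\|\big).$$
Moreover, $\sqrt K\|j\|\ge\sum_{a,k}|j_{ak}|$, so
$$\sum_je^{-\sqrt K\|j\|}\le\Big(\frac{e+1}{e-1}\Big)^{nK}\le e^\Gamma .$$
It follows that $|\mathcal J|\le e^{15\Gamma}$ and $\sum_{j\notin\mathcal J}|f_j(x)|\le e^{10\Gamma-14\Gamma+\Gamma}=e^{-3\Gamma}$.

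The Fourier transform of $\kappa_j$ is the triangle of height one on $[(j-1)w,(j+1)w]$. Hence $\sum_{|j|<M}(1-|j|/M)\kappa_j=F_{Mw}$, which is an approximate identity as $M\to\infty$. Since $f_A$ is bounded and continuous on real arguments, and $\sum_jf_j$ converges absolutely, we get $\sum_jf_j=f_A$.

Thus $|f_A-\sum_{j\in\mathcal J}f_j|\le e^{-3\Gamma}$ at every real point. Average this over all sign changes of the coordinates of $x$. Since $f_A$ is even in each coordinate, the claim follows. $\square$

*Proof of Lemma 6.5.* Unbiasedness is the defining series evaluated at $\lambda=x^2$. By (4), $\int|G_j(x,u)|du\le e^{\omega|\mathrm{Im}\,x|}$ for complex $x$. This settles $\nu=0$.

For $\nu\ge1$, apply Cauchy's formula on the circle $\lambda=(\nu/m)e^{\mathrm i\phi}$. With $s=|\sin(\phi/2)|$,
$$\int|H_{j,m}(\nu,u)|\,du\le\frac{\nu!\,e^\nu}{\nu^\nu}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}\exp\big(-2\nu s^2+\omega s\sqrt{\nu/m}\big)\,d\phi .$$
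Now use $\nu!\,e^\nu/\nu^\nu\le e\sqrt\nu$, then $\omega s\sqrt{\nu/m}\le\nu s^2+\omega^2/(4m)$, and finally $s\ge|\phi|/\pi$. The right side is at most $\frac{e\sqrt\pi}{2}e^{\omega^2/(4m)}\le e^{1+\omega^2/(4m)}$. $\square$

## D Proof of Theorem 7.1

Put $\omega=\min\{T_o,2\sqrt{T_o\log(NT)}\}$, so that $\Lambda=T/\omega^2$. Note that $T_o\le T$. Let $\Delta=\Lambda^{-1/3}/\omega$. Then
$$\Delta^2T=\Lambda^{1/3},\qquad\omega\Delta^3T=1 .$$
Let $P_\theta$ be the task with means $(\frac12,\frac{1+\sin\theta}2)$, and let $P_*$ be the task with means $(1,0)$.

**The two distributions.** Fix a real even Schwartz function $\Phi$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Put $\Phi_\omega(\theta)=\omega\Phi(\omega\theta)$ and
$$\psi(\theta)=\tfrac12\Phi_\omega(\theta+\Delta)+\tfrac12\Phi_\omega(\theta-\Delta)-\Phi_\omega(\theta)=\tfrac12\int_{-\Delta}^\Delta(\Delta-|s|)\,\Phi_\omega''(\theta+s)\,ds .$$
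Then $\int\psi=0$, $\int|\psi|\le C\omega^2\Delta^2$ and $\int|\theta\psi(\theta)|d\theta\le C\omega\Delta^2$. Writing $\psi^\pm$ for the positive and negative parts, define
$$\mu_+=\tfrac12(\delta_\Delta+\delta_{-\Delta})+\psi^-d\theta,\qquad\mu_-=\delta_0+\psi^+d\theta .$$
These measures have equal mass, at most $2$ for large $T$. Let $\mathcal D_\pm$ place the measure $\Delta\mu_\pm$ on the tasks $P_\theta$. It places its remaining mass, at least $\frac12$, on $P_*$. Every $\mathrm{UCB}(\alpha)$ pulls the bad arm of $P_*$, so all regrets are at least $\frac12$.

**Indistinguishability.** Fix an event for the tuner and the laws of all tasks but one. Let $g(\theta)$ be the probability of the event when the remaining task is $P_\theta$.

Conditioned on all other randomness, the tuner is a decision tree of depth at most $T_o$ in the rewards of that task's second arm. So $g$ is a trigonometric polynomial of degree at most $T_o$. For $p=\frac{1+\sin(\theta+\mathrm iy)}2$ we have $|p|+|1-p|=\cosh y$, and hence $|g(\theta+\mathrm iy)|\le e^{T_oy^2/2}$. Shifting contours, its Fourier coefficients satisfy $|\hat g(k)|\le e^{-k^2/(2T_o)}$. Therefore
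$$\Big|\int g\,d(\mu_+-\mu_-)\Big|\le2\|g-g*\Phi_\omega\|_\infty\le2\sum_{\omega<|k|\le T_o}|\hat g(k)|\le\frac4{NT}.$$
Changing the $N$ tasks one at a time shows that the tuner's output laws under $\mathcal D_+$ and $\mathcal D_-$ are within total variation $4/T\le0.04$.

**Benchmarks.** The regret on $P_\theta$ is at most $T|\theta|/2$. So the continuous parts of $\mathcal D_\pm$ contribute at most $C\omega\Delta^3T=C$ to any regret. Since $\mathrm{UCB}(0)$ has regret $1$ on $P_*$ and $0$ on $P_0$,
$$\mathrm{Reg}_{\mathcal D_-}(0)\le C .$$
On a two-armed task with rewards in $[0,1]$ and gap $\gamma>0$, $\mathrm{UCB}(2)$ has regret at most $C\log T/\gamma$ [ACF02, Theorem 1]. The tasks $P_{\pm\Delta}$ have total weight $\Delta$ and gap at least $\Delta/4$. So
$$\mathrm{Reg}_{\mathcal D_+}(2)\le C\log T .$$

Write $\bar\alpha=\alpha\log T$. We show that each $\alpha$ is poor under one of the two distributions.

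**Case $\bar\alpha>(\log\Lambda)/600$.** Suppose that on $P_*$ the bad arm is pulled $m<T/8$ times. The last pull of the good arm occurs at a round $t\ge7T/8$, after at least $4m$ earlier pulls of that arm. Comparing indices in that round gives
$$\sqrt{\alpha\log t/m}\le1+\sqrt{\alpha\log t/(4m)}.$$
Thus $m\ge\frac14\alpha\log t\ge\bar\alpha/8$. It follows that
$$\mathrm{Reg}_{\mathcal D_-}(\alpha)\ge\tfrac1{16}\min\{\bar\alpha,T\}\ge c\log\Lambda\cdot\mathrm{Reg}_{\mathcal D_-}(0).$$

**Case $\bar\alpha\le(\log\Lambda)/600$.** Consider $P_\Delta$, where arm 2 is better, and put $m=\lfloor16\bar\alpha\rfloor+1\le T/2$. With probability at least an absolute constant $c_0>0$, every running average of arm 1 is at least $\frac14$. This holds because a random walk with positive drift stays nonnegative with positive probability. Independently, the first $m$ rewards of arm 2 are all zero with probability at least $4^{-m}\ge\Lambda^{-1/24}/4$.

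On both events, the index of arm 2 after $m$ pulls is at most $\sqrt{\bar\alpha/m}<\frac14$, so it is never pulled again. Hence
$$\mathrm{Reg}_{\mathcal D_+}(\alpha)\ge\frac\Delta2\cdot\frac{c_0\Lambda^{-1/24}}4\cdot\frac T2\cdot\frac\Delta4=c\Lambda^{7/24}.$$
Since $\Lambda^{1/4}\ge\log T$, this is at least $c\log\Lambda\cdot\mathrm{Reg}_{\mathcal D_+}(2)$.

By indistinguishability, the probability that $\hat\alpha$ falls in the first case under $\mathcal D_-$ and the probability that it falls in the second under $\mathcal D_+$ sum to at least $0.96$. One of them is therefore at least $0.48$. $\square$
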